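# On Moment Certificates of Group Fairness for Deep Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss gap between demographic groups can be bounded by differences of feature means and covariances when the features are Gaussian. Learned features need not be. We show that, for deep networks, the Gaussian assumption can be replaced by a condition on finitely many moments: a bound $\Lambda$ on the largest eigenvalue of each group's degree-$m$ Hermite moment matrix. Under this condition alone, the gap of every network is at most an explicit moment discrepancy plus
$$C\,HL\,\sqrt{\Lambda\, b\,\operatorname{tr}\Sigma/m}\;\log^2 m .$$
Here $H$ is the depth, $L$ is the product of the spectral norms, $\Sigma$ is a reference covariance, and $b$ is the number of coordinates on which one nonlinearity acts ($b=1$ for ReLU). The width and the dimension do not otherwise appear. We prove that the rate $\sqrt{b/m}$ is optimal up to the logarithmic factor. For general Lipschitz functions, in contrast, no dimension-free number of moments suffices. The first two terms of the discrepancy are the centroid and second-moment gaps, so the result supplies the terms that turn fairness-aware regularization into a certificate.

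## 1 Introduction

A common route to fairness in deep learning is to make the features of different demographic groups statistically alike and then train a predictor on them [2], [3]. Matching moments is attractive because it requires no adversary and can be checked directly. Whether it guarantees anything about a deep predictor is less clear.

Luo et al. [1] bound a group's expected loss in terms of a Lipschitz constant and the differences of means and covariances between groups. From this bound they derive Fairness-Aware Regularization (FAR). Their proof assumes Gaussian groups, and their Corollary 3.20 applies it to learned features, which need not be Gaussian even when the inputs are. Matching a few more moments does not repair an argument that uses only the Lipschitz constant. As Theorem 3.10 shows, a distribution on $\mathbb R^d$ can share all moments up to order $2d$ with a Gaussian and still be at Wasserstein distance of the largest possible order from it.

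This work shows that deep networks behave much better than general Lipschitz functions. A network stays close to its truncated Hermite expansion under *every* distribution whose low-order moments are dominated by Gaussian moments, even a discrete distribution. Its group gap is therefore governed by moments of bounded order, however wide it is. For features normalized so that $\operatorname{tr}\Sigma\le1$, order $\widetilde O(\Lambda bH^2L^2/\epsilon^2)$ suffices for accuracy $\epsilon$.

Our contributions are the following.

- We prove a fairness guarantee for networks of arbitrary width, with a remainder that is linear in the depth and decays as $m^{-1/2}\log^2m$ (Theorems 3.6 and 3.7).
- We prove a lower bound that matches the dependence on the moment order and on the arity of the nonlinearities, up to the logarithmic factor (Theorem 3.10).
- We derive a higher-order version of FAR whose terms can be certified from samples (Section 4).

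Section 2 reviews earlier work, Section 3 contains the main theorems and proofs, Section 4 gives the regularizer, and Section 5 concludes. Table 1 collects the notation.

**Table 1. Main notation.**

| Symbol | Meaning |
|---|---|
| $z\in\mathbb R^d$ | Feature vector |
| $\gamma=\mathcal N(\mu,\Sigma)$ | Reference Gaussian |
| $x=\Sigma^{-1/2}(z-\mu)$ | Whitened features |
| $H,\ L,\ b$ | Depth, spectral-norm product, arity |
| $\Pi_m$ | Projection in $L^2(\gamma)$ onto polynomials of degree at most $m$ |
| $\Lambda,\ D_m$ | Domination constant, moment discrepancy |
| $\varepsilon_m(n)$ | $\sqrt{n/m}\,\log^2m$, with $m\ge2$ |
| $C,\ c$ | Positive absolute constants |

## 2 Related Work

### 2.1 Fairness Through Feature Alignment

Fair representations were introduced in [2] and trained adversarially in [3]. Penalties on covariances and higher moments also appear in domain adaptation [4], [5]. Gitiaux and Rangwala [6] obtain guarantees against all downstream predictors by adding noise to the representation. Kim et al. [7] use a sigmoid integral probability metric, which controls, among others, predictors well approximated by shallow networks. Our guarantee uses only moments, adds no noise, and covers deep predictors.

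### 2.2 Moment Matching and Polynomial Approximation

Replacing a distributional assumption by a moment test is the theme of testable learning [8], [9]. A one-sided spectral condition like ours is used in [10].

The closest results for networks that we know depend on the width or deteriorate rapidly with the depth. In [11], the degree needed for Lipschitz networks grows with the width of the first layer. In [12], polynomial approximations are composed across layers, so their degrees multiply. Ren, Wang and Lee [13] approximate constant-depth networks with controlled operator norms by polynomials of degree polylogarithmic in the dimension.

Moment matching also fools polynomial threshold functions [14], [15]. For degree $r$ and error $\epsilon$, Gaussian moments up to order $\widetilde O((r/\epsilon)^2)$ suffice [16]. We need a different statement, namely an $L^2$ bound that is linear in a Sobolev norm, so that it can be summed over arbitrarily many neurons.

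Several ideas in our proofs have precedents. Checking a polynomial approximation through local constraints is in the spirit of [17], [18]. Complex-time semigroups and conformal maps are used to study degree in [19], [20]. Compactly supported characteristic functions are used for smoothing in [14]. Our dyadic decomposition is the Rademacher–Menshov device, and the lower bound uses lattice smoothing as in [21].

## 3 Main Results

We first construct a polynomial substitute for Gaussian smoothing that remains accurate after multiplication by other polynomials (Lemmas 3.3 and 3.4). We use it to show that the Hermite truncation of a map stays near the range of that map (Theorem 3.5). Applying this to the graph of each activation gives the results for networks (Theorems 3.6 and 3.7). The lower bound comes last.

**Definition 3.1 (Network).** A network of depth $H$ and arity $b$ is a function $g:\mathbb R^d\to\mathbb R$ given by
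$$h_0=z,\qquad a_l=W_lh_{l-1}+c_l,\qquad h_l=\sigma_l(a_l)\quad(1\le l\le H),\qquad g=W_{H+1}h_H+c_{H+1}.$$
Each $\sigma_l$ splits its argument into disjoint blocks and applies to each block a map with at most $b$ inputs and $b$ outputs that is 1-Lipschitz in the Euclidean norm. These maps may all differ, and the widths are arbitrary. We put $L=\prod_{l=1}^{H+1}\|W_l\|_{\rm op}$.

Coordinatewise activations have $b=1$, and pooling over disjoint windows of size $b$ has arity $b$. A Lipschitz loss on at most $b$ logits is one more layer.

Fix a reference Gaussian $\gamma=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and an integer $m\ge2$.

**Assumption 3.2 (Moment Domination).** The feature distribution $Q$ satisfies
$$\mathbb E_Q\,p^2\le\Lambda\,\mathbb E_\gamma\,p^2\qquad\text{for all real polynomials } p \text{ of degree at most } m .$$

This condition involves only moments up to order $2m$. It forces $\Lambda\ge1$, and it holds with $\Lambda=1$ when those moments are Gaussian. It extends to complex and vector-valued polynomials by summing over components.

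In the proofs we use the whitened variable $x$, so that $\gamma$ is standard. We write $|\cdot|$ for Euclidean norms of vectors and tensors, $\|\cdot\|$ for the $L^2(\gamma)$ norm, and $\|\cdot\|_Q$ for the $L^2(Q)$ norm. Let $\psi_\alpha$ be the orthonormal Hermite polynomials and $f_r$ the degree-$r$ Hermite component of $f$. For complex $|\zeta|\le1$, put $T_\zeta f=\sum_r\zeta^rf_r$. We use three standard facts [22].

- **(G1)** $\|\nabla^jf\|^2=j!\sum_r\binom rj\|f_r\|^2$. Hence $\|f-\Pi_Kf\|^2\le\|\nabla f\|^2/(K+1)$ for Lipschitz $f$.
- **(G2)** If $x,x'$ are $\rho$-correlated standard Gaussians with $0<\rho<1$, then $T_\rho f(x)=\mathbb E[f(x')\mid x]$ and $\mathbb E|f(x)-f(x')|^2\le2(1-\rho)\|\nabla f\|^2$.
- **(G3)** If $\deg p\le r$ and $q\ge2$, then $\|p\|_{L^q(\gamma)}\le(q-1)^{r/2}\|p\|$.

**Lemma 3.3 (Smoothing at Complex Times).** Let $F$ be complex-valued with $|F|\le1$, let $\deg p\le K$, and let $|\zeta|<1$. Then
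$$\|p\,T_\zeta F\|\le(1+\beta)^{K/2}\|p\|,\qquad \beta=\frac{4(\operatorname{Im}\zeta)^2}{1-|\zeta|^2}.$$

*Proof.* The case $\zeta=0$ is clear. Otherwise write $\zeta=\rho\omega$ with $0<\rho<1$ and $|\omega|=1$. For polynomials $u$,
$$T_{\bar\omega}(p\,T_\omega u)=\sum_{j=0}^K\frac{(\omega^2-1)^j}{j!}\,\nabla^j(T_{\bar\omega}p)\cdot\nabla^ju,\tag{1}$$
where the dot is bilinear contraction. To check this, put $e_a=e^{a\cdot x-a\cdot a/2}$. We have $T_\omega e_a=e_{\omega a}$ and $e_ae_{a'}=e^{a\cdot a'}e_{a+a'}$. For $p=e_a$ and $u=e_{a'}$, with the sum taken over all $j$, both sides equal $e^{(\omega-\bar\omega)a\cdot a'}e_{\bar\omega a}e_{a'}$. Comparing coefficients in $a$ and $a'$ proves (1).

The identity extends to $u=T_\rho F$. Indeed, choose $q>2$ with $(q-1)\rho^2<1$. By (G1) and (G3), the Hermite series of $T_\omega u$ and of each $\nabla^ju$ converge in $L^q$, and multiplication by a fixed polynomial is continuous from $L^q$ to $L^2$.

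For fixed $x$, Parseval's identity for $y\mapsto F(\rho x+\sqrt{1-\rho^2}\,y)$ gives
$$\sum_j\frac{(\rho^{-2}-1)^j}{j!}\,|\nabla^ju(x)|^2=T_\rho(|F|^2)(x)\le1 .$$
Also $|\omega^2-1|^2/(\rho^{-2}-1)=\beta$. Apply Cauchy–Schwarz pointwise in (1) and integrate. Since $T_{\bar\omega}$ is unitary, (G1) yields
$$\|p\,T_\zeta F\|^2\le\sum_j\frac{\beta^j}{j!}\|\nabla^jT_{\bar\omega}p\|^2=\sum_{r\le K}(1+\beta)^r\|p_r\|^2 .\qquad\blacksquare$$

**Lemma 3.4 (Polynomial Smoothing Operator).** For every integer $K\ge55$ there are a number $\rho\in[1-6/K,1)$ and an operator $RF=\sum_{r\le K'}c_rF_r$, with real $c_r$, $c_0=1$ and $K'=\lceil7K\log^2K\rceil$, such that
$$\|RF-T_\rho F\|\le K^{-2}\|F\|\qquad\text{for all }F\in L^2(\gamma),\tag{2}$$
$$\|p\,(RF-T_\rho F)\|\le K^{-2}\|p\|\qquad\text{whenever }|F|\le1\text{ and }\deg p\le K.\tag{3}$$

*Proof.* Put $\kappa=\log K\ge4$. For $|u|<1$, define $\zeta(u)$ by
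$$\frac{1-\zeta}{1+\zeta}=\Big(\frac{1-u}{1+u}\Big)^{1-1/\kappa}.$$
This is a holomorphic self-map of the disc that is real on the real axis, with $\zeta(0)=0$. Comparing arguments gives
$$\frac{2|\operatorname{Im}\zeta|}{1-|\zeta|^2}\le\cot\frac{\pi}{2\kappa}\le\kappa,\qquad\text{so}\qquad\beta\le\kappa^2(1-|\zeta|^2)\le2\kappa^2\operatorname{Re}(1-\zeta).$$

Consider the $L^2$-valued holomorphic function
$$G(u)=e^{-K\kappa^2(1-\zeta(u))}\,T_{\zeta(u)}(F-F_0)=\sum_{j\ge0}G_ju^j .$$
Because $\zeta(0)=0$, each $G_j$ is a real linear combination of $F_1,\dots,F_j$. We always have $\|G(u)\|\le\|F\|$. In the setting of (3), Lemma 3.3 gives $\|pG(u)\|\le2\|p\|$. By Cauchy's formula and Minkowski's inequality, each $G_j$ obeys the same two bounds.

Let $u_0=1-1/K$ and $\rho=\zeta(u_0)$. Then $1-\rho\le2K^{-1+1/\kappa}\le6/K$. Define
$$RF=F_0+e^{K\kappa^2(1-\rho)}\sum_{j\le K'}G_ju_0^j .$$
With the full series in place of the truncated one, this expression equals $T_\rho F$. In both norms, the omitted terms contribute a factor of at most
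$$2e^{6\kappa^2}Ke^{-K'/K}\le2Ke^{-\kappa^2}\le K^{-2}.\qquad\blacksquare$$

**Theorem 3.5 (Hermite Truncation Stays Near the Range).** Let $Q$ satisfy Assumption 3.2. If $\Gamma:\mathbb R^d\to\mathbb R^n$ is Lipschitz and takes values in a closed set $\mathcal G$, then
$$\|\operatorname{dist}(\Pi_m\Gamma,\mathcal G)\|_Q\le C\sqrt\Lambda\;\varepsilon_m(n)\,\|\nabla\Gamma\| .$$

*Proof.* Constant maps are trivial. Otherwise, translate and rescale so that $\mathbb E_\gamma\Gamma=0$ and $\|\nabla\Gamma\|=1$. Then $\|\Gamma\|\le1$ by (G1), so $\mathcal G$ meets the unit ball and
$$\operatorname{dist}(v,\mathcal G)\le1+|v|\qquad(v\in\mathbb R^n).\tag{4}$$
In particular, the quantity to be bounded is at most $2\sqrt\Lambda$.

Put $K=\lfloor m/(8\log^2m)\rfloor$. If $K<\max(55,n)$, then $\varepsilon_m(n)\ge c$ and we are done. Otherwise take $R$ and $\rho$ from Lemma 3.4, and note that $2K\le K+K'\le m$. Let $w=\Pi_K\Gamma$. Since $\|\Pi_m\Gamma-w\|_Q\le\sqrt{\Lambda/K}$, it suffices to prove
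$$\|\operatorname{dist}(w,\mathcal G)\|_Q\le C\sqrt{\Lambda n/K}\,\log K.\tag{5}$$

*Step 1: signed measures on $\mathcal G$.* The operator $R$ has a real polynomial kernel. So for each $x$ there is a finite signed measure $\nu_x$ on $\mathcal G$, with finite first moment, such that
$$\int\phi\,d\nu_x=R(\phi\circ\Gamma)(x).$$
Its total mass is $R1=1$.

*Step 2: polynomial tests.* Let $\chi(v)=(1-2|v|)_+$ on $\mathbb R^n$, and let $\theta$ be a random vector with density proportional to $|\hat\chi|^2$. Its characteristic function is a multiple of $\chi*\chi$, so it vanishes outside the open unit ball. Moreover,
$$\mathbb E|\theta|^2=\frac{\int|\nabla\chi|^2}{\int\chi^2}=2(n+1)(n+2).$$
By rotational symmetry, $\mathbb E\,\theta\theta^\top\preceq12nI$.

Let $s$ be uniform on $[0,1]$ and independent of $\theta$. For real $|\phi|\le1$ and $\delta>0$, define a nonnegative function of $x$ by
$$Y(\phi,\delta)^2=\mathbb E_{\theta,s}\Big|\int\phi(v)\,e^{-is\theta\cdot v/\delta}\;\theta\cdot(w(x)-v)\,d\nu_x(v)\Big|^2 .$$
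Whenever $|u|\ge\delta$, we have
$$1=\mathbb E\big[1-e^{i\theta\cdot u/\delta}\big]=-\frac i\delta\,\mathbb E\big[(\theta\cdot u)\,e^{is\theta\cdot u/\delta}\big].$$
Substitute $u=w(x)-v$, integrate against $\phi\,d\nu_x$, and apply Cauchy–Schwarz. This gives
$$\Big|\int\phi\,d\nu_x\Big|\le\frac{Y(\phi,\delta)}{\delta}\qquad\text{if }\phi(v)=0\text{ for all }v\in\mathcal G\text{ with }|v-w(x)|<\delta.\tag{6}$$

For fixed $\theta$ and $s$, put $F=\phi(\Gamma)e^{-is\theta\cdot\Gamma/\delta}$. The integral defining $Y$ equals
$$(\theta\cdot w)\,RF-R\big[(\theta\cdot\Gamma)F\big],$$
which is a polynomial of degree at most $m$. By (2) and (3), replacing $R$ with $T_\rho$ changes it by at most $2K^{-2}\|\theta\cdot\Gamma\|$ in $L^2(\gamma)$. After the replacement it is $\mathbb E[F(x')\,\theta\cdot\xi\mid x]$, where $\xi=w(x)-\Gamma(x')$ and $x,x'$ are $\rho$-correlated. Jensen's inequality and averaging over $\theta,s$ give
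$$\mathbb E_\gamma Y(\phi,\delta)^2\le Cn\Big(\mathbb E\big[\phi(\Gamma(x'))^2|\xi|^2\big]+K^{-4}\Big).\tag{7}$$
For a Borel set $B\subset\mathbb R^n$, let $X_B=\int_B(w(x)-v)\,d\nu_x(v)$. The same argument, applied to each coordinate, bounds $\mathbb E_\gamma|X_B|^2$ by the right side of (7) with $\phi=1_B$. Finally, (G1) and (G2) give $\mathbb E|\xi|^2\le26/K$.

*Step 3: a family of tests with small overlap.* Partition $\mathbb R^n$ into the shells
$$A_0=\{|v|\le1\},\qquad A_j=\{2^{j-1}<|v|\le2^j\}\ \ (0<j<2K),\qquad A_{2K}=\{|v|>2^{2K-1}\}.$$
A *band* is a union $B=\bigcup_{j\in I}A_j$ over a dyadic interval of indices $I\subset\{0,\dots,2K-1\}$. Its outer radius is $r_B=2^{\max I}$. There are at most $4K$ bands, and each point lies in at most $C\log K$ of them. For $j<2K$, the ball $A_0\cup\dots\cup A_j$ is a disjoint union of at most $C\log K$ bands.

Let $Z^2$ be the sum of the following terms:

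- $Y(1_{A_j},\delta)^2$, for every shell $A_j$ and every power of two $\delta\in[2^j/(8K),\,2^{j+2}]$;
- $|X_B|^2+\sum_{q=1}^nY(v_q1_B/r_B,\,r_B)^2$, for every band $B$, where $v_q$ is the $q$-th coordinate.

There are at most $CK^2$ tests, because $n\le K$. At every $v$, the squares of their weights $\phi(v)$ sum to at most $C\log K$. Since $Z^2$ is a sum of averages of squared moduli of polynomials of degree at most $m$, Assumption 3.2 and (7) give
$$\mathbb E_QZ^2\le\Lambda\,\mathbb E_\gamma Z^2\le\frac{C\Lambda n\log K}{K}.\tag{8}$$

*Step 4: the tests control the distance.* Fix $x$, and write $w=w(x)$, $\nu=\nu_x$ and $t=\operatorname{dist}(w,\mathcal G)$. Suppose that
$$|w|\le4^K\qquad\text{and}\qquad t>(1+|w|)/K.\tag{9}$$
We divide the shells into three classes.

- *Inner shells*, with $2^{j+1}\le|w|$. Their union splits into at most $C\log K$ bands $B$, each at distance at least $r_B$ from $w$. We have $w\,\nu(B)=X_B+\int_Bv\,d\nu$. By (6), the $q$-th coordinate of the last integral has modulus at most $Y(v_q1_B/r_B,r_B)$. If an inner shell exists, then $t\le2|w|$ by (4). Cauchy–Schwarz now bounds the modulus of the total inner mass by $C\sqrt{\log K}\,Z/t$.

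- *Outer shells*, with $2^j\ge4(1+|w|)$. Such a shell is at distance at least $2^{j-2}$ from $w$, so $|\nu(A_j)|\le2^{2-j}Z$ by (6). These bounds sum to at most $2Z/(1+|w|)\le2Z/t$.

- *Remaining shells.* They satisfy $(1+|w|)/3<2^j<4(1+|w|)$, so there are at most four. By (4) and (9), the power of two $\delta\in(t/2,t]$ is among the scales tested for each of them. No point of $\mathcal G$ is closer than $\delta$ to $w$, so $|\nu(A_j)|\le2Z/t$ by (6).

The total mass of $\nu$ is one. Hence (9) implies $t\le C\sqrt{\log K}\,Z$.

*Step 5: conclusion.* Using (4) when $|w|>4^K$, we obtain for every $x$
$$\operatorname{dist}(w,\mathcal G)\le C\sqrt{\log K}\,Z+\frac{1+|w|}{K}+\frac{2|w|^2}{4^K}.$$
The middle term has $L^2(Q)$ norm at most $2\sqrt\Lambda/K$. The polynomial $|w|^2$ has degree at most $m$, and (G3), applied to each coordinate, bounds its $L^2(\gamma)$ norm by $3^K$. The last term therefore has $L^2(Q)$ norm at most $2\sqrt\Lambda(3/4)^K$. Together with (8), this proves (5). $\blacksquare$

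**Remark.** For $Q=\gamma$, the theorem is immediate from (G1). For general $Q$ it is not, because Assumption 3.2 controls only polynomials, and $Q$ may live on a set of Gaussian measure zero. The dimension $n$ of the range enters the bound, but the dimension $d$ of the domain does not.

**Theorem 3.6 (Networks Agree with Their Hermite Truncations).** Let $Q$ satisfy Assumption 3.2, and let $g$ be a network of depth $H$ and arity $b$. Let $\lambda_l$ be the Lipschitz constant of the part of the network that maps $h_l$ to the output. Then
$$\|g-\Pi_mg\|_Q\le C\sqrt\Lambda\,\varepsilon_m(b)\sum_{l=1}^H\lambda_l\|\nabla_xa_l\|\le C\sqrt\Lambda\,\varepsilon_m(b)\,HL\sqrt{\operatorname{tr}\Sigma}.$$

*Proof.* Consider one block, with input $a$ and nonlinearity $\sigma$. Apply Theorem 3.5 to $\Gamma=(a,\sigma(a))$, with $\mathcal G$ the graph of $\sigma$. Here $n\le2b$ and $\|\nabla\Gamma\|^2\le2\|\nabla a\|^2$. Since $\sigma$ is 1-Lipschitz, $|q-\sigma(p)|\le\sqrt2\operatorname{dist}((p,q),\mathcal G)$ for all $p,q$. Therefore
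$$\|\Pi_m\sigma(a)-\sigma(\Pi_ma)\|_Q\le C\sqrt\Lambda\,\varepsilon_m(b)\,\|\nabla a\|.$$
Squaring and summing over the blocks of layer $l$ gives
$$\|\Pi_mh_l-\sigma_l(\Pi_ma_l)\|_Q\le C\sqrt\Lambda\,\varepsilon_m(b)\,\|\nabla a_l\|.\tag{10}$$

Let $g^{(l)}$ be the map from $h_l$ to the output. Since $\Pi_m$ commutes with affine maps of the values,
$$g^{(0)}(\Pi_mh_0)=g,\qquad g^{(l-1)}(\Pi_mh_{l-1})=g^{(l)}\big(\sigma_l(\Pi_ma_l)\big),\qquad g^{(H)}(\Pi_mh_H)=\Pi_mg .$$
Telescoping and (10) prove the first inequality. The second follows from $\lambda_l\le\prod_{j>l}\|W_j\|_{\rm op}$ and $|\nabla_xa_l|\le\sqrt{\operatorname{tr}\Sigma}\,\prod_{j\le l}\|W_j\|_{\rm op}$. $\blacksquare$

**Remark.** Every layer is compared with its own truncation at the same degree, so degrees do not multiply with the depth. The first bound uses the actual sensitivities of the network, which can be much smaller than products of spectral norms.

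**Theorem 3.7 (Moment Certificate for the Group Gap).** Let $P$ and $Q$ satisfy Assumption 3.2 for the same $\gamma$, and put
$$D_m(P,Q)^2=\sum_{1\le|\alpha|\le m}\frac{(\mathbb E_P\psi_\alpha-\mathbb E_Q\psi_\alpha)^2}{|\alpha|},$$
where $|\alpha|$ is the total degree. Every network $g$ of depth $H$, arity $b$ and spectral-norm product $L$ satisfies
$$|\mathbb E_Pg-\mathbb E_Qg|\le L\sqrt{\|\Sigma\|_{\rm op}}\;D_m(P,Q)+C\,HL\sqrt{\frac{\Lambda\,b\operatorname{tr}\Sigma}{m}}\,\log^2m.\tag{11}$$

*Proof.* By Theorem 3.6, replacing $g$ with $\Pi_mg$ in both expectations costs at most the second term. Write $g=\sum_\alpha\hat g_\alpha\psi_\alpha$. Cauchy–Schwarz and (G1) give
$$|\mathbb E_P\Pi_mg-\mathbb E_Q\Pi_mg|\le\Big(\sum_\alpha|\alpha|\,\hat g_\alpha^2\Big)^{1/2}D_m=\|\nabla_xg\|\,D_m\le L\sqrt{\|\Sigma\|_{\rm op}}\,D_m.\qquad\blacksquare$$

**Remark.** When $g$ is an acceptance probability, (11) bounds the demographic parity gap without using labels. Some condition beyond $D_m=0$ is unavoidable, since distinct distributions on the line can share all their moments.

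We now turn to the fairness error of [1]. For a predictor $f$ acting on the features, it is
$$\Delta(f)=\max_{i,j}\big|\mathbb E_i\,\ell(f(z),y)-\mathbb E_j\,\ell(f(z),y)\big|,$$
where $\mathbb E_i$ is expectation in group $i$. Suppose there are finitely many labels. Let $p_i(y)>0$ be the label probabilities in group $i$, and let $Q_{i,y}$ be its feature distribution given label $y$.

**Corollary 3.8 (Fairness Error Bound).** Suppose that $0\le\ell\le M$ and that each $g_y=\ell(f(\cdot),y)$ is a network. Suppose that each $Q_{i,y}$ satisfies Assumption 3.2 for a reference Gaussian $\gamma_y$. Let $\mathcal B_{ijy}$ be the right side of (11) for $g_y$, $Q_{i,y}$ and $Q_{j,y}$. Then
$$\Delta(f)\le\max_{i,j,y}\mathcal B_{ijy}+M\max_{i,j}d_{\rm TV}(p_i,p_j).$$

*Proof.* Conditioning on the label, as in [1, Theorem 3.2], the difference of the two risks is
$$\sum_yp_i(y)\big(\mathbb E_{Q_{i,y}}g_y-\mathbb E_{Q_{j,y}}g_y\big)+\sum_y\big(p_i(y)-p_j(y)\big)\,\mathbb E_{Q_{j,y}}g_y .$$
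Apply (11) to the first sum and $0\le g_y\le M$ to the second. $\blacksquare$

**Corollary 3.9 (Mean–Covariance Bound Without Normality).** Suppose that $Q_i$ has the moments of $\mathcal N(\mu_i,\Sigma_i)$ up to order $2m$, with $\Sigma_i\succ0$, for $i=1,2$. Then every network $g$ satisfies
$$|\mathbb E_{Q_1}g-\mathbb E_{Q_2}g|\le L\Big(|\mu_1-\mu_2|+\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F\Big)+C\varepsilon_m(b)HL\Big(\sqrt{\operatorname{tr}\Sigma_1}+\sqrt{\operatorname{tr}\Sigma_2}\Big).$$

*Proof.* Compare each $Q_i$ with its own Gaussian using (11), with $\Lambda=1$ and $D_m=0$. Then couple the two Gaussians as $\mu_i+\Sigma_i^{1/2}x$ with a common $x$. $\blacksquare$

**Remark.** The covariance term differs from the term $\sqrt{\|\Sigma_1-\Sigma_2\|_F}$ in [1, Lemma 3.16], which is too small in high dimension. For centered Gaussians with covariances $I$ and $4I$, the function $|z|$ has a gap of order $\sqrt d$, while that term has order $d^{1/4}$.

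**Theorem 3.10 (Optimality of the Rate).** Let $1\le b\le d$ and $\gamma=\mathcal N(0,I_d)$. There are a distribution $Q$ with the moments of $\gamma$ up to order $2m$, and a network $g$ with $H=L=1$ and arity $b$, such that
$$\mathbb E_\gamma g-\mathbb E_Qg\ge c\sqrt{d\,\min(b/m,\,1)} .$$

*Proof.* By decreasing $b$, we may assume $b\le m$. We first work in $\mathbb R^b$, with standard Gaussian measure $\gamma_b$ and density $\varphi$.

By the Minkowski–Hlawka theorem [23], some lattice of covolume one in $\mathbb R^b$ has no nonzero vector shorter than $c\sqrt b$. Rescale it to a lattice $\mathcal L^*$ whose shortest nonzero vector has length $6\sqrt m$. Put
$$\mathcal L=\{v:\ v\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\mathcal L^*\}.$$
Its covolume $V$ satisfies $V^{1/b}\ge c\sqrt{b/m}$.

A ball of radius $r$ has volume at most $(Cr/\sqrt b)^b$. This is at most $V/2$ when $r=c'b/\sqrt m$ for a small absolute $c'$. Averaging over translates of $\mathcal L$, we find $u$ such that the 1-Lipschitz function $\sigma(v)=\operatorname{dist}(v,\mathcal L+u)$ satisfies $\mathbb E_{\gamma_b}\sigma\ge r/2$.

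Let $\eta=V\sum_{v\in\mathcal L+u}\varphi(v)\delta_v$. The Hermite expansion of $e^{i\xi\cdot x}$ gives
$$\|\Pi_{2m}e^{i\xi\cdot x}\|^2=e^{-|\xi|^2}\sum_{j\le2m}\frac{|\xi|^{2j}}{j!}\le4^me^{-|\xi|^2/2}.$$
By a packing argument, at most $(2j+3)^b$ points of $\mathcal L^*$ have length in $[6j\sqrt m,\,6(j+1)\sqrt m)$. For $\deg p\le2m$, Poisson summation therefore gives
$$\Big|\mathbb E_{\gamma_b}p-\int p\,d\eta\Big|\le2^m\|p\|\sum_{j\ge1}(2j+3)^be^{-9j^2m}\le\tfrac12\,9^{-m}\|p\|\le\tfrac12\|p\|_{L^1(\gamma_b)}.$$
The last step uses (G3) with $q=4$ and Hölder's inequality.

By the Hahn–Banach theorem, there is a function $\tau$ with $|\tau|\le1/2$ such that $\mathbb E_{\gamma_b}[\tau p]=\mathbb E_{\gamma_b}p-\int p\,d\eta$ for all such $p$. Hence
$$Q_0=\tfrac12\eta+\tfrac12(1+\tau)\gamma_b$$
is a probability measure with Gaussian moments up to order $2m$. Since $\sigma\ge0$ vanishes on the support of $\eta$, we have $\mathbb E_{Q_0}\sigma\le\frac34\mathbb E_{\gamma_b}\sigma$.

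Finally, let $N=\lfloor d/b\rfloor$. Let $Q$ be the product of $N$ copies of $Q_0$ with a standard Gaussian on the remaining coordinates. Put $g(z)=N^{-1/2}\sum_{j\le N}\sigma(z^{(j)})$, where $z^{(j)}$ is the $j$-th block. Its gap is at least $\sqrt N\,r/8\ge c\sqrt{db/m}$. $\blacksquare$

**Remark.** In this example $\Lambda=1$ and $D_m=0$. So for bounded depth and $b\le m$, the remainder in (11) is optimal up to $\log^2m$. Taking $b=d$ gives the failure for general Lipschitz functions described in the introduction.

The two bounds also limit the expressivity of Lipschitz networks, a question studied in [24]. Take $b=m=d$ in Theorem 3.10. By (11), any network of arity at most two that approximates this 1-Lipschitz function within $c'\sqrt d$ in $L^1(Q+\gamma)$, for a small absolute $c'$, must have $HL\ge c\sqrt d/\log^2d$, whatever its width.

## 4 Higher-Order Fairness-Aware Regularization

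In whitened coordinates, the terms of degree one and two in the discrepancy are
$$D_2(P,Q)^2=|\mathbb E_Px-\mathbb E_Qx|^2+\tfrac14\|\mathbb E_Pxx^\top-\mathbb E_Qxx^\top\|_F^2 .$$
They vanish exactly when the centroid and covariance penalties of FAR vanish. Theorem 3.7 identifies two additions that yield a guarantee: the higher Hermite moments and one eigenvalue per group.

Put $\Psi=(\psi_\alpha)_{|\alpha|\le m}$ and $\mathsf M_Q=\mathbb E_Q\Psi\Psi^\top$. The smallest admissible $\Lambda$ in Assumption 3.2 is $\|\mathsf M_Q\|_{\rm op}$. For group distributions $Q_i$ with proportions $\pi_i$, and a weight $\lambda>0$, this suggests the penalty
$$\mathcal R_m=\sum_{i,j}\pi_j\,D_m(Q_i,Q_j)+\lambda\sum_i\|\mathsf M_{Q_i}\|_{\rm op}^{1/2}.$$

On a sample, both terms can be computed from kernel matrices. The sum $\sum_{|\alpha|=r}\psi_\alpha(x)\psi_\alpha(x')$ is the coefficient of $s^r$ in
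$$\prod_{q=1}^d\ \sum_{j\le m}s^j\,\psi_j(x_q)\,\psi_j(x'_q),$$
so each kernel entry takes $O(dm^2)$ arithmetic operations. The sample values also certify the population values.

**Proposition 4.1 (Finite-Sample Certificate).** Fix the encoder and $\gamma$, and suppose the whitened features are clipped to $|x|\le2\sqrt d$. Draw $N$ independent samples from each of $P$ and $Q$, and put
$$\epsilon_N=9(2d)^m\,\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt N}.$$
Let $\widehat D_m$ be the empirical discrepancy and $\widehat\Lambda$ the larger of the two empirical top eigenvalues. With probability at least $1-\delta$, inequality (11) holds for all networks simultaneously, with $\widehat D_m+2\epsilon_N$ in place of $D_m$ and $\widehat\Lambda+\epsilon_N$ in place of $\Lambda$.

*Proof.* Mehler's formula gives
$$\sum_\alpha\rho^{|\alpha|}\psi_\alpha(x)^2=(1-\rho^2)^{-d/2}\exp\frac{\rho|x|^2}{1+\rho}.$$
Taking $\rho=1/(2d)$ shows that $\|\Psi\Psi^\top\|_F=|\Psi|^2\le B:=9(2d)^m$. The Frobenius error of each empirical moment matrix has expectation at most $B/\sqrt N$, and one sample changes it by at most $2B/N$. By McDiarmid's inequality, both errors are at most $\epsilon_N$ with probability at least $1-\delta$. This controls the operator norms. It also controls $D_m$, because $\mathbb E_Q\Psi$ is a column of $\mathsf M_Q$. $\blacksquare$

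## 5 Conclusion

For deep networks, the normality assumption behind mean–covariance fairness bounds can be replaced by an eigenvalue condition on finitely many moments. The required order does not grow with the width or the dimension. Its dependence on the accuracy and on the arity of the nonlinearities is optimal up to logarithmic factors.

We do not know whether the logarithmic factor or the linear factor in the depth is necessary. Operations that couple a whole layer, such as layer normalization or attention over long sequences, are covered only through their arity and a Lipschitz bound. Our certificate uses $d^{O(m)}$ samples, and we have not tested whether training with $\mathcal R_m$ can make it small while preserving accuracy.
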